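# A Coupling Proof of the Bias Bound for Intent-Aware Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulated user is cheap to talk to, and logged conversations can correct some of its mistakes. The IM-DR estimator of Anonymous (2027) makes such a correction at every turn. Their main theorem bounds its bias by the user-model error times the sum of three errors in the weights. We give a shorter proof of this theorem, with the same assumptions and constants and any number of rollouts. The proof compares two conversations that differ only in who supplies one reply. The expected correction at that turn equals the expected difference of their returns. This one identity replaces both the Bellman-residual lemma and the separate residual estimate of the original proof. We also show that the bound is attained exactly at every horizon and every level of user-model error. The tools are classical, and the saving is modest because the original proof is already short.

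## 1 Introduction

Suppose an assistant talks to a person for a few turns, after which a simulator takes the person's place. If the handover comes at the start, we learn what the simulator predicts about the assistant. If it never comes, we learn the assistant's true value. Delaying it by one turn shows how much one real reply matters.

IM-DR (Anonymous, 2027) evaluates a dialogue controller by adding weighted corrections from logs to a simulator's prediction. Theorem 5.5 of that paper, its main technical result, bounds the bias in terms of errors in the user model, density ratio, intent posterior and state abstraction. The proof there treats the prediction twice. It first regards it as an arbitrary function, to obtain an identity for the true value. It then returns to the simulator's Bellman equation to show that the corrections are small.

We use from the outset that the prediction is an average of simulated conversations. The correction at turn $t$ then measures the effect of delaying the handover by one turn. These effects add up to the simulator's total error. Each is small, because a real and a simulated reply can usually be made to coincide. Section 4 gives the construction and Section 5 the complete proof. Section 6 compares it with earlier arguments.

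## 2 Background and Notation

The model and estimator are those of Anonymous (2027), with the conventions of their Appendix C.

**Conversations.** An intent $z$ and an opening history $h_1$ are drawn from a fixed law. At turn $t=1,\dots,T$, a controller draws an act $a_t\sim\pi(\cdot\mid h_t)$ and the user draws a reply $u_t\sim\pi_U(\cdot\mid h_t,a_t,z)$. The history becomes $h_{t+1}=(h_t,a_t,u_t)$. The utterance realizer is absorbed into the reply kernel, so $u_t$ holds everything the turn adds besides the act. We write $x_t=(z,h_t,a_t)$.

**Rewards and logs.** The reward $r_t\in[-R_{\max},R_{\max}]$ is computed from $(z,h_{t+1})$, possibly with fresh noise, by the same rule in real and simulated conversations. A finished conversation is padded with dummy turns of reward zero. We write $\mathbb E'$ for expectation under the target controller $\pi'$ with the true user, and $V(\pi')=\mathbb E'\sum_t r_t$. Expectation under the logging process is $\mathbb E_b$. For pooled logs this is the mixture over logging controllers.

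**Rollouts.** A rollout from $x_t$ finishes the conversation with $\pi'$ and a user model $\hat\pi_U$, which supplies replies $t,\dots,T$. It returns $r_t+\dots+r_T$. Rollouts use fresh randomness. Let $\hat Q_t(h_t,a)$ be the average of $m\ge1$ rollouts from $(z,h_t,a)$, or their exact mean. Set $\hat V_t(h_t)=\mathbb E_{a\sim\pi'(\cdot\mid h_t)}\hat Q_t(h_t,a)$ and $\hat V_{T+1}=0$.

**The estimator.** From $n$ logged conversations, IM-DR computes

$$
\hat V_{\mathrm{IM\text{-}DR}}=\frac1n\sum_{j=1}^n\Big[\hat V_1(h_1)+\sum_{t=1}^T\hat w_t\,\delta_t\Big]^{(j)},
\qquad
\delta_t=r_t+\hat V_{t+1}(h_{t+1})-\hat Q_t(h_t,a_t). \tag{1}
$$

The weight $\hat w_t$ is a bounded function of $a_t$ and an abstract state, which summarises $h_t$ through progress features and an estimated intent posterior $q_\phi(\cdot\mid h_t)$. As in the original proof, this function is held fixed. If it is fitted on independent data, we condition on those data.

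**Total variation.** Two laws $P,Q$ with $\mathrm{TV}(P,Q)=\varepsilon$ have a common part $\min(P,Q)$ of mass $1-\varepsilon$. We can therefore sample from both so that the samples differ with probability $\varepsilon$. With probability $1-\varepsilon$, draw one value from the normalised common part and use it twice. Otherwise, draw from the two normalised remainders. This is the standard maximal coupling (Levin & Peres, 2017).

## 3 Related Work

**Doubly robust bias.** Sequential and marginalised doubly robust estimators were developed by Jiang & Li (2016), Thomas & Brunskill (2016) and Kallus & Uehara (2020). Tang et al. (2020, Theorem 3.1) express the discounted bias as the expected product of a weight error and a Bellman residual; van der Laan & Kallus (2026) give a recent treatment. The shortest derivation we know of the underlying value identity is that of Jiang & Huang (2020, Lemma 4); see also Xie & Jiang (2020, Lemma 1). It takes one line given the flow equation for occupancy measures, but it does not bound the residual. The division of the weight error into ratio, posterior and abstraction terms is due to Anonymous (2027), and our last step follows theirs.

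**Switching between true and simulated dynamics.** The simulation lemma of Kearns & Singh (2002) bounds the error of a model-only estimate. Luo et al. (2019, Lemma 4.3) decompose that error by following the true dynamics for $t$ steps and the model afterwards, an idea they relate to Kakade & Langford (2002). Xiao et al. (2019) use a finite-horizon version, and the $j$-step returns of Thomas & Brunskill (2016) make a similar switch. Lobel & Parr (2024) sharpen the simulation lemma using the common mass of two transition laws. Neither the handover nor the use of common mass is ours. We combine them so that one random variable accounts for both the sum and the size of the corrections in (1).

## 4 Method: Coupled Handovers

**Handover experiments.** For $0\le t\le T$, *experiment $t$* runs $\pi'$ with the true user giving the first $t$ replies and the model giving the rest. Let $J_t$ be its expected total reward. Experiment $0$ is entirely simulated and experiment $T$ is entirely real, so

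$$
J_0=\mathbb E_b[\hat V_1(h_1)],\qquad J_T=V(\pi'). \tag{2}
$$

**Changing one reply.** For $1\le t\le T$, run experiments $t$ and $t-1$ together. They share one real conversation up to $x_t$. Draw the true reply $u_t$ for the first and the model reply $\hat u_t$ for the second by maximal coupling. From then on both use $\pi'$ and the model. Give them the same continuation and rewards if $u_t=\hat u_t$, and independent continuations otherwise. Let $D_t$ be the total reward of the first minus that of the second.

## 5 Theory

Assumptions 5.1–5.3 and Theorems 5.4–5.5 are those of Anonymous (2027), whose numbering we keep.

Let $\varphi(q,h)$ be the abstract state built from a posterior $q$ and the progress features of $h$. Write $p$ for the true intent posterior. Let $w_t^\star$ be the target-to-logging occupancy ratio of the pair $(\varphi(p(\cdot\mid h_t),h_t),a_t)$, and put

$$
\omega_t(h,a)=w_t^\star\big(\varphi(p(\cdot\mid h),h),a\big),\qquad
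\tilde\omega_t(h,a)=w_t^\star\big(\varphi(q_\phi(\cdot\mid h),h),a\big).
$$

**Assumption 5.1 (Overlap).** On the support of the logs, $\omega_t\le W_{\max}$.

**Assumption 5.2 (Identification).** Neither the realizer nor the user's reply kernel depends on the controller. The logging probabilities are known.

**Assumption 5.3 (Continuity).** For all $t,h,a$, the map $q\mapsto w_t^\star(\varphi(q,h),a)$ is $L$-Lipschitz for the $\ell_1$ norm.

Define $\Delta_t(x)=\mathbb E[\delta_t\mid x_t=x]$. This averages over one true turn and the rollouts, so by Assumption 5.2 it does not depend on which controller led to $x$. Let $\|\cdot\|_2$ be the $L_2(\mathbb E_b)$ norm and $\|\cdot\|_\infty$ the supremum norm. The four errors are

$$
\begin{aligned}
\varepsilon_U&=\sup_{h,a,z}\mathrm{TV}\big(\hat\pi_U(\cdot\mid h,a,z),\pi_U(\cdot\mid h,a,z)\big), &
\varepsilon_{w,t}&=\|\hat w_t-\tilde\omega_t\|_2,\\
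\varepsilon_{\mathrm{cal}}&=\max_t\big\|\,\|q_\phi(\cdot\mid h_t)-p(\cdot\mid h_t)\|_1\big\|_2, &
\varepsilon_{\mathrm{abs},t}&=\sup_{|f|\le1}\big|\mathbb E_b[\omega_tf(x_t)]-\mathbb E'[f(x_t)]\big|.
\end{aligned}
$$

A bar denotes the maximum over $t$. The original proof conditions on $z$, as we do here, but its notation omits $z$. Section A.1 checks that our proof also applies when $z$ is averaged out.

**Theorem 5.4 (Double robustness).** *Under Assumptions 5.1–5.3, the estimator (1) is unbiased if $\varepsilon_U=0$, or if $\bar\varepsilon_w=\varepsilon_{\mathrm{cal}}=\bar\varepsilon_{\mathrm{abs}}=0$.*

In either case the right-hand side of the main theorem vanishes, so no separate proof is needed.

**Theorem 5.5 (Bias under misspecification).** *Under Assumptions 5.1–5.3, for any number of rollouts $m\ge1$ or for exact rollout means, $\|\Delta_t\|_\infty\le2(T-t+1)R_{\max}\varepsilon_U$ and*

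$$
\begin{aligned}
\big|\mathbb E_b[\hat V_{\mathrm{IM\text{-}DR}}]-V(\pi')\big|
&\le\sum_{t=1}^T\Big[\|\Delta_t\|_2\,(\varepsilon_{w,t}+L\varepsilon_{\mathrm{cal}})+\|\Delta_t\|_\infty\,\varepsilon_{\mathrm{abs},t}\Big]\\
&\le T(T+1)\,R_{\max}\,\varepsilon_U\,\big(\bar\varepsilon_w+L\varepsilon_{\mathrm{cal}}+\bar\varepsilon_{\mathrm{abs}}\big).
\end{aligned}\tag{3}
$$

*Proof.* The rewards before turn $t$ cancel in $D_t$. From $x_t$ on, experiment $t-1$ is a rollout of the kind that $\hat Q_t$ averages. Experiment $t$ is one true turn followed by a rollout of the kind that $\hat V_{t+1}$ averages. Hence

$$
\Delta_t(x_t)=\mathbb E[D_t\mid x_t]. \tag{4}
$$

Given $x_t$, the difference $D_t$ is nonzero with probability at most $\varepsilon_U$, and $|D_t|\le2(T-t+1)R_{\max}$ always. This proves the bound on $\|\Delta_t\|_\infty$. The second inequality in (3) follows, since $\|\Delta_t\|_2\le\|\Delta_t\|_\infty$ and $\sum_t2(T-t+1)=T(T+1)$.

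The shared prefix $x_t$ comes from $\pi'$ and the true user, so averaging (4) gives $\mathbb E'[\Delta_t]=J_t-J_{t-1}$. By (2), and because $\hat w_t$ is a function of $x_t$,

$$
\mathbb E_b[\hat V_{\mathrm{IM\text{-}DR}}]-V(\pi')
=\sum_t\mathbb E_b[\hat w_t\Delta_t]-(J_T-J_0)
=\sum_t\big(\mathbb E_b[\hat w_t\Delta_t]-\mathbb E'[\Delta_t]\big). \tag{5}
$$

The $t$-th summand equals

$$
\mathbb E_b[(\hat w_t-\tilde\omega_t)\Delta_t]+\mathbb E_b[(\tilde\omega_t-\omega_t)\Delta_t]+\big(\mathbb E_b[\omega_t\Delta_t]-\mathbb E'[\Delta_t]\big).
$$

By Cauchy–Schwarz and Assumption 5.3, the first two terms have absolute values at most $\varepsilon_{w,t}\|\Delta_t\|_2$ and $L\varepsilon_{\mathrm{cal}}\|\Delta_t\|_2$. The third has absolute value at most $\varepsilon_{\mathrm{abs},t}\|\Delta_t\|_\infty$ by definition. This is the first inequality in (3). $\square$

For a model-only estimate, Lobel & Parr (2024) improve the linear dependence on transition error to a sublinear one. No such improvement of (3) holds in general.

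**Proposition 5.6 (Sharpness).** *For every $T\ge1$, $R_{\max}>0$ and $\varepsilon,\eta\in[0,1]$, there is an instance with $\varepsilon_U=\varepsilon$, $\bar\varepsilon_w=\eta$ and $\varepsilon_{\mathrm{cal}}=\bar\varepsilon_{\mathrm{abs}}=0$ in which both inequalities in (3) are equalities.*

The example is in Section A.2. It plays no part in the proof of Theorem 5.5.

## 6 Comparison of Proofs

The original is the only earlier proof of Theorem 5.5 that we know. The shortest alternative we can assemble from the literature replaces its first lemma by a finite-horizon form of the lemma of Jiang & Huang (2020). Table 1 compares both with ours.

**Table 1:** How each proof obtains the facts it needs.

| Step | Anonymous (2027) | Using Jiang & Huang (2020) | This paper |
|---|---|---|---|
| Corrections sum to the simulator's error | Lemma for arbitrary $\hat Q$, by averaging over acts and reindexing | Lemma for arbitrary $\hat Q$, from the occupancy flow equation | Mean of (4) |
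| Each correction is small | Model Bellman equation, bound on $\hat V_{t+1}$, TV inequality | As in the original | Size of (4) |
| Weight errors | Cauchy–Schwarz and definitions | As in the original | As in the original |

Both earlier routes need two separate arguments about value functions. Ours reads both facts from (4). It uses no auxiliary lemma, Bellman equation or flow equation, and its one added ingredient is the coupling constructed in Section 2. Only the mean of a rollout enters (4), so finite $m$ needs no separate treatment.

**Limitations.** This is a simplification by known tools, not a new principle. A telescoping sum remains, in the form $J_T-J_0=\sum_t(J_t-J_{t-1})$. Every proof must establish the resulting identity, because with $\pi_b=\pi'$ and unit weights the theorem itself asserts that $V(\pi')=\mathbb E'[\hat V_1]+\sum_t\mathbb E'[\delta_t]$. Our saving relies on $\hat Q$ being a rollout average, as it is in IM-DR. For an arbitrary fitted $\hat Q$, the Bellman-residual argument remains the appropriate one. Like the original, our proof does not cover self-normalised weights or weights fitted on the evaluation logs.

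## 7 Conclusion

In expectation, each IM-DR residual is the effect of letting the real user give one more reply before the simulator takes over. Coupling that reply with its simulated counterpart shows both what the residuals add up to and how large they can be. The full bias bound follows, and its constant cannot be lowered.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked, and it reports no experiments.

## A Additional Proofs

### A.1 Averaging out the intent

Suppose $\Delta_t$ and the test functions in $\varepsilon_{\mathrm{abs},t}$ are taken to depend on $(h_t,a_t)$ alone. With the true user, the law of $z$ given $(h_t,a_t)$ is proportional to

$$
p(z\mid h_1)\prod_{k<t}\pi_U(u_k\mid h_k,a_k,z).
$$

The controller's probabilities do not involve $z$ and cancel in Bayes' rule, also for a mixture of controllers. Thus $\mathbb E[\delta_t\mid h_t,a_t]$ is the same function under the logging and target processes. By (4) it equals $\mathbb E[D_t\mid h_t,a_t]$. The rest of the proof of Theorem 5.5 applies with $(h_t,a_t)$ in place of $x_t$. $\square$

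### A.2 Proof of Proposition 5.6

Like Lobel & Parr (2024), we use a two-state chain. Take one intent and one act, so that the logging and target controllers coincide. Then we may take $\omega_t=\tilde\omega_t=1$ and $L=0$, the assumptions hold, and $\varepsilon_{\mathrm{cal}}=\varepsilon_{\mathrm{abs},t}=0$.

Replies are signs $u_t\in\{-1,1\}$, with opening message $u_0=1$ and rewards $r_t=R_{\max}u_t$. The model always repeats the previous sign. The true user flips it with probability $\varepsilon$, so $\varepsilon_U=\varepsilon$. Rollouts are deterministic, which gives

$$
\delta_t=(T-t+1)R_{\max}(u_t-u_{t-1}),\qquad
\Delta_t=-2(T-t+1)R_{\max}\,\varepsilon\,u_{t-1}.
$$

Let the progress feature be the last sign, and set $\hat w_t=1-\eta u_{t-1}\in[0,2]$. Then $\varepsilon_{w,t}=\eta$. By (5), the bias is

$$
\sum_t\mathbb E_b[(\hat w_t-1)\Delta_t]=\sum_t2(T-t+1)R_{\max}\,\varepsilon\eta=T(T+1)R_{\max}\,\varepsilon\eta .
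$$

The two ends of (3) agree, so both inequalities are equalities. $\square$
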